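# Data Echoing When the Data Decide the Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data echoing keeps an optimizer working on its current batch until the next one arrives. Existing guarantees treat the number of echoes as unrelated to the data, although loading and processing times depend on what a batch contains. We ask what echoing can achieve without this independence. Suppose that at least $m$ of $T$ batches stay for $K$ gradient steps, and that the data decide which ones. Echoed gradient descent is then inconsistent. For smooth convex losses with uniform gradient noise $\zeta$, we show that the minimax error is
$$\Theta\Big(\min\Big\{\frac{\beta D^2}{T^2}+\frac{\zeta D}{\sqrt T},\ \ \frac{\beta D^2}{m^2K^2}+\frac{\zeta D\sqrt T}{m}\Big\}\Big).$$
Thus $m$ selected batches are worth $m^2/T$ random ones. Under a pointwise variance bound, the same rate holds up to powers of $\log K$ once $m\gtrsim\log K$, and we prove that a logarithmic loss is unavoidable.

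## 1 Introduction

Accelerators often consume data faster than an input pipeline can supply it. Choi et al. [7] proposed filling the idle time with further steps on the batch already in memory. Agarwal et al. [1] proved that, for convex losses, this *data echoing* shrinks the curvature term of the convergence rate and leaves the statistical term intact. They also remarked that their proximal method tolerates an echoing factor $K_t$ that varies over time.

In a running pipeline, however, $K_t$ is roughly the time to load the next batch divided by the time to differentiate the current one. Both times depend on the examples. Large images decode slowly, and short sequences are differentiated quickly. The batches that get echoed are therefore a biased sample, and some kinds of batch may never be echoed at all.

This raises two questions. *Can echoing still help when the data determine what is echoed? What does the dependence cost?* We answer both for smooth convex optimization.

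### 1.1 Technical contributions

Call round $t$ a *stall* if $K_t\ge K$. We assume that at least $m$ of the $T$ rounds are stalls. Each $K_t$ may depend arbitrarily on the past, the current batch, and the batch being loaded.

**Echoing without selection bias.** We give an accelerated method that needs no model of the latencies. Consider the setting of [1], with batches of $B$ independent, $\rho$-Lipschitz, $\beta$-smooth convex losses. If a constant fraction of the rounds stall and $m\gtrsim\log K$, its error is
$$O\Big(\frac{\beta D^2\log^2K}{K^2T^2}+\frac{\rho D\log K}{\sqrt{BT}}\Big).$$
Up to the logarithms, this is the rate proved in [1] for quadratics and a fixed echoing factor.

**The exact price of selection.** Under uniform noise the logarithms disappear, and we prove a matching lower bound against all randomized algorithms. In particular, if $m\le\sqrt T$, no amount of echoing brings the error below order $\min\{\beta D^2/T^2,\zeta D\}$.

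**A logarithmic obstruction.** If only the variance at each point is bounded, a further factor of $\sqrt{\log K/\log\log K}$ can be necessary, even when one round in eight stalls.

| Noise | Stalls independent of the data | Stalls chosen by the data |
|---|---|---|
| Uniform | $\zeta D/\sqrt m$ (Prop. 8) | $\zeta D\sqrt T/m$, tight (Thms. 4, 6) |
| Pointwise variance | $\zeta D/\sqrt m$ (Prop. 8) | $\log K\cdot\zeta D\sqrt T/m$ (Thm. 5; see Thm. 7) |
| $B$ Lipschitz examples | $\rho D/\sqrt{Bm}$ [1] | $\log K\cdot\rho D\sqrt{\log(eT/m)/(Bm)}$ (Thm. 5) |

*Table 1: Statistical terms attained by echoing, up to constants. Proposition 8 assumes that stalls are long enough to solve subproblems exactly.*

### 1.2 Motivation and context

The analyses of echoing [1] and minibatch-prox [20] rest on algorithmic stability. This argument fails when changing one example can change the number of steps. Nesterov's method is moreover unstable beyond quadratics [5]. Stochastic proximal methods can be accelerated [6], but their analysis requires each subproblem to be built from an unbiased sample.

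The closest earlier observation comes from federated learning. Wang et al. [19] showed that unequal numbers of local steps change the objective being minimized, and corrected this by normalizing updates. They bound convergence to stationary points and do not determine minimax rates. Dahan et al. [8] study data-dependent delays in asynchronous SGD. There, timing determines how stale a gradient is, whereas here it determines how often a batch can be queried.

A stalled batch can also be viewed as a cheap proxy for the population loss. The proxy method of [21] needs the two Hessians to be close. We make no such assumption.

### 1.3 The selection problem in data echoing

The following example adapts the quadratic example of [19]. Let $f(w,\xi)=\frac12(w-\xi)^2$, with $\xi$ a uniform sign. Let $B$ be odd, and let $\bar\xi$ be the batch mean. Give a batch $K\ge2$ steps if $\bar\xi>0$, and one step otherwise. Run echoed gradient descent from $w_0=1$ with any step size $0<\eta\le1/2$. Writing $\alpha=1-(1-\eta)^K\ge3\eta/2$, we have
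$$\mathbb E w_{t+1}=\Big(1-\frac{\alpha+\eta}2\Big)\mathbb Ew_t+\frac{\alpha-\eta}2\,\mathbb E|\bar\xi|.$$
Hence $\mathbb Ew_t\ge\mathbb E|\bar\xi|/5\ge1/(5\sqrt{2B})$ for all $t$, by Khintchine's inequality. The average iterate has expected excess loss at least $1/(100B)$, however large $T$ is.

### 1.4 Overview of techniques

We use echoes only to choose *where* to evaluate the next unbiased gradient. At a nearly stationary point of a proximal subproblem, one fresh gradient supports a step much longer than $1/\beta$. This is the mechanism of accelerated proximal extragradient methods [15], and it is related to optimistic online learning [18]. The bias of the stalled batches then enters only through squared errors, whose sum can be compared with a sum over *all* batches.

Stationarity must hold for the population loss. We obtain it with a ladder of increasingly strong proximal steps, in the spirit of recursive regularization [2, 11, 14].

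The lower bounds place a *lock* in front of each piece of a smoothed Nemirovski function [12, 16]. Stalled batches do not contain the piece, and the other batches reveal it only when the lock is open. Splitting a chain between two losses goes back to [4], and we use random rotations as in [22]. In our second lock, each batch has a blind spot, an idea from overfitting constructions [3, 10].

## 2 Preliminaries

### 2.1 Problem definition

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$ and normal cones $N(\cdot)$. The batch objectives $f_1,\dots,f_T$ are i.i.d. copies of a random function $f$ that is convex and $\beta$-smooth on $\mathbb R^d$. We minimize $F=\mathbb Ef$ over $\mathcal W$, given $w_0\in\mathcal W$ within distance $D$ of a minimizer $w^*$.

In round $t$, the algorithm adaptively queries the value and gradient of $f_t$ at points of $\mathcal W$. After $K_t\ge1$ queries, it is told that the batch has been replaced. It knows the problem parameters, but it does not know $K_t$ in advance. Its output lies in $\mathcal W$.

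**Definition (Admissible schedule).** Let $\mathcal H_t$ be generated by the algorithm's seed, $f_1,\dots,f_t$, and $K_1,\dots,K_{t-1}$. A schedule is *$(m,K)$-admissible* if each $f_{t+1}$ is independent of $\mathcal H_t$, and almost surely $K_t\ge K$ for at least $m$ rounds.

In particular, $K_t$ may be any function of $f_1,\dots,f_{t+1}$.

### 2.2 Gradient noise

Write $\nu(w)=\|\nabla f(w)-\nabla F(w)\|$. We distinguish uniform noise from pointwise variance:
$$\text{(U)}\quad\mathbb E\sup_{w\in\mathcal W}\nu(w)^2\le\zeta^2,\qquad\qquad\text{(V)}\quad\sup_{w\in\mathcal W}\mathbb E\,\nu(w)^2\le\zeta^2.$$
Averaging $B$ independent examples divides $\zeta^2$ by $B$ in (V). In high dimension it need not do so in (U).

Let $\mathfrak M_U$ and $\mathfrak M_V$ be the corresponding minimax values of $\mathbb EF(w_{\rm out})-F(w^*)$. The worst case is over all dimensions, instances and admissible schedules.

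We call $s$ a *tail scale* if
$$\sup_{w\in\mathcal W}\mathbb E\big(\nu(w)^2-s^2\big)_+\le s^2m/T.$$
This implies (V) with $\zeta^2=2s^2$.

## 3 The corrected echoing meta-algorithm

The meta-algorithm runs for $R$ phases, each spanning several rounds.

> **Algorithm 1 (Corrected echoing).** Given $\lambda>0$, set $a_r=\frac r{2\lambda}$, $A_r=\frac{r(r+1)}{4\lambda}$ and $y_0=z_0=w_0$. For $r=1,\dots,R$:
>
> 1. Set $x_r=(A_{r-1}y_{r-1}+a_rz_{r-1})/A_r$.
> 2. Call an inner routine at $x_r$, obtaining $y_r\in\mathcal W$ and $\mathsf n_r\in N(y_r)$.
> 3. Query the next batch $f_t$ once, and set $z_r=z_{r-1}-a_r(\nabla f_t(y_r)+\mathsf n_r)$.
>
> Output $y_R$.

### 3.1 Inner routines

We use the accelerated gradient method of [13, §3.3]. For an $\ell$-smooth convex function with minimizer $u^*$ over $\mathcal W$, it starts at $u\in\mathcal W$, makes $k$ queries in $\mathcal W$, and has error at most $2\ell\|u-u^*\|^2/k^2$.

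**The ladder.** Let $K\ge128$, $J=\lfloor\log_2K\rfloor-6$ and $\lambda\ge4^{1-J}\beta$. Put $\Lambda_j=4^j\lambda$ and $\mu_j=\Lambda_j-\lambda$. The ladder takes a center $x$ and batches $f^{(0)},\dots,f^{(J)}$, and starts from $u_{-1}=\Pi x$.

For $j=0,\dots,J-1$, *rung $j$* approximately solves
$$\min_{u\in\mathcal W}\ f^{(j)}(u)+\frac\lambda2\|u-x\|^2+\frac{\mu_j}2\|u-u_{j-1}\|^2.\tag{1}$$
Starting at $u_{j-1}$, it makes $j+5$ successive runs of the accelerated method, each of $6\cdot2^{J-1-j}$ steps. The result is $u_j$.

The *final step* makes one query. With $u=u_{J-1}$, $\Lambda=\Lambda_{J-1}$ and $g=\nabla f^{(J)}(u)+\lambda(u-x)$, it returns
$$y=\Pi(u-g/\Lambda),\qquad\mathsf n=\Lambda(u-y)-g\in N(y).$$
The whole ladder makes at most $1+36\cdot2^J\le K$ queries.

To *attempt* a computation means to run it on the current batch and, if interrupted, to start over on the next. After a success, we discard the following batch, because its loading time may have caused the success. Unneeded queries are ignored.

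**Single-batch routine.** Attempt the entire ladder, with every $f^{(j)}$ equal to the current batch.

**Multi-batch routine.** Attempt each rung separately. Then take the final step on the next available batch.

A phase contains at most $3$ stalls with the first routine and at most $2J+2$ with the second. So $\lfloor m/3\rfloor$ and $\lfloor m/(2J+2)\rfloor$ phases, respectively, are certain to finish.

## 4 Convergence analyses of corrected echoing

The stalled batches affect the analysis through one quantity.

**Definition (Slack).** Let $e_r=\nabla F(y_r)+\mathsf n_r+\lambda(y_r-x_r)$. The *slack* of phase $r$ is
$$\epsilon_r=\big(\|e_r\|^2-\lambda^2\|y_r-x_r\|^2\big)_+.$$

**Theorem 1.** *Assume (V), and suppose that the batch in step 3 is a fresh draw conditionally on the algorithm's state. Then*
$$\mathbb EF(y_R)-F(w^*)\le\frac{2\lambda D^2}{R^2}+\frac{\mathbb E\sum_r\epsilon_r+R\zeta^2}{2\lambda}.$$

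*Proof.* Let $\Delta_r=F(y_r)-F(w^*)$ and $g=\nabla F(y_r)+\mathsf n_r$. Convexity and $\mathsf n_r\in N(y_r)$ give
$$A_r\Delta_r-A_{r-1}\Delta_{r-1}\le\langle g,A_{r-1}(y_r-y_{r-1})+a_r(y_r-w^*)\rangle=\langle g,A_r(y_r-x_r)+a_r(z_{r-1}-w^*)\rangle.$$
Conditionally on the state before step 3,
$$\tfrac12\mathbb E\|z_r-w^*\|^2\le\tfrac12\|z_{r-1}-w^*\|^2-a_r\langle g,z_{r-1}-w^*\rangle+\tfrac12a_r^2(\|g\|^2+\zeta^2).$$
Add these inequalities and use $a_r^2\le A_r/\lambda$. The nonnegative potential $A_r\Delta_r+\frac12\|z_r-w^*\|^2$ increases in conditional expectation by at most
$$\frac{A_r}{2\lambda}\big(2\lambda\langle g,y_r-x_r\rangle+\|g\|^2+\zeta^2\big)\le\frac{A_R}{2\lambda}(\epsilon_r+\zeta^2).$$
Sum over $r$ and divide by $A_R\ge R^2/(4\lambda)$. ∎

Two lemmas control the slack. The first is deterministic, so it holds however the batches were selected. The lemmas are proved in Appendix A, and the resulting theorems in Appendix B.

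Let $p_j$ be the solution of (1) with $F$ in place of $f^{(j)}$, and put $p_J=u_{J-1}$. Each $p_j$ is determined before rung $j$ (or the final step) begins. Define $\nu_j=\|\nabla f^{(j)}(p_j)-\nabla F(p_j)\|$.

**Lemma 2 (Ladder).** *The output of the ladder satisfies*
$$\|\nabla F(y)+\mathsf n+\lambda(y-x)\|^2\le\frac{\lambda^2}{11}\|y-x\|^2+187\sum_{j=0}^J\nu_j^2.$$

**Lemma 3 (Selection).** *Under an admissible schedule, both routines satisfy the freshness hypothesis of Theorem 1. For the multi-batch routine with $R\le m/(2J+2)$ and any tail scale $s$, the sum of all $\nu_j^2$ over all phases has expectation at most $2ms^2$.*

### 4.1 Uniform noise

**Theorem 4.** *Assume (U), $K\ge128$ and $m\ge3$. Use the single-batch routine with $R=\lfloor m/3\rfloor$ and $\lambda=\max\{4^{1-J}\beta,\ \zeta R\sqrt T/D\}$. Under every admissible schedule,*
$$\mathbb EF(y_R)-F(w^*)=O\Big(\frac{\beta D^2}{m^2K^2}+\frac{\zeta D\sqrt T}m\Big).$$

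### 4.2 Pointwise noise and minibatches

**Theorem 5.** *Let $s$ be a tail scale, $K\ge128$ and $m\ge2J+2$. Use the multi-batch routine with $R=\lfloor m/(2J+2)\rfloor$ and $\lambda=\max\{4^{1-J}\beta,\ sR\sqrt m/D\}$. Under every admissible schedule,*
$$\mathbb EF(y_R)-F(w^*)=O\Big(\frac{\beta D^2\log^2K}{m^2K^2}+\frac{sD\log K}{\sqrt m}\Big).$$
*Under (V), one may take $s^2=\zeta^2T/m$. For averages of $B$ i.i.d. $\rho$-Lipschitz losses, one may take $s^2=8\rho^2(2+\log(T/m))/B$.*

## 5 Lower bounds

The next two theorems are proved in Appendix C. Their schedules take only the values $1$ and $K$, and never look at a future batch. The domain is a ball, and $c>0$ is an absolute constant.

**Theorem 6 (Minimax rate).** *For all $3\le m\le T$ and $K\ge1$,*
$$\mathfrak M_U=\Theta\Big(\min\Big\{\frac{\beta D^2}{T^2}+\frac{\zeta D}{\sqrt T},\ \ \frac{\beta D^2}{m^2K^2}+\frac{\zeta D\sqrt T}m\Big\}\Big).$$

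It is therefore optimal either to run Algorithm 1 or not to echo at all. Since $\mathfrak M_V\ge\mathfrak M_U$, Theorem 5 also determines $\mathfrak M_V$ up to logarithms. The two minimax values are nevertheless of different order.

**Theorem 7 (A logarithm is necessary).** *For $1\le m\le T/8$, every $K\ge1$ and every integer $1\le L\le T$,*
$$\mathfrak M_V\ge c\min\Big\{\frac{\beta D^2}{(6T)^{2L+2}},\ \ \zeta D\sqrt{\frac LT}\Big\}.$$

For example, take $m=L^2$, $T=8m$, $K=(6T)^{L+1}$ and $\beta=\zeta K^2/D$. Then $\mathfrak M_U=\Theta(\zeta D/\sqrt T)$, while
$$\mathfrak M_V=\Omega\Big(\sqrt{\frac{\log K}{\log\log K}}\cdot\frac{\zeta D}{\sqrt T}\Big).$$
Increasing $K$ with the other parameters fixed does not weaken the bound of Theorem 7.

For comparison, neither the factor $\sqrt{T/m}$ nor the factor $\sqrt L$ arises when long stalls are independent of the data. The following benchmark covers the parameters above for large $L$.

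**Proposition 8.** *Assume (V) and $m\ge\max\{10,\,2\log_2(\beta D/\zeta)\}$. Suppose that the schedule is independent of the batches, and that (1) can be solved exactly during a stall. Then error $O(\zeta D/\sqrt m)$ is attainable.*

## 6 Conclusion

Echoing remains useful under data-dependent latency if the echoes choose query points and fresh gradients drive the long steps. Under uniform noise, this strategy attains the minimax rate whenever echoing helps.

Some questions remain open. Under (V), the worst-case overhead in the statistical term lies between $(\log K)^{1/2-o(1)}$ and $\log K$. Our lower bounds treat a batch as one random function, as when $B=1$. Theorem 5 shows that rare stalls cost less for large batches of independent bounded examples, and we do not have a matching lower bound there. We also do not address unknown $(m,K)$, or schedules that look many batches ahead.

## Appendix A: Proofs for the ladder and selection lemmas

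**Proof of Lemma 2.** Let $\Psi=F+\frac\lambda2\|\cdot-x\|^2$. For $j<J$, put
$$G_j=\mu_j(u_{j-1}-p_j)\in\nabla\Psi(p_j)+N(p_j),\qquad\gamma_j=\|G_j\|,\qquad d_j=\Lambda_j\|u_j-p_j\|.$$
Note that $G_0=0$. Also put $\Delta=\lambda\|x-p_0\|$.

*Errors add in squares.* For $j\ge1$, monotonicity gives $\langle G_j-G_{j-1},p_j-p_{j-1}\rangle\ge0$. We have $\mu_j(p_j-p_{j-1})=\mu_j(u_{j-1}-p_{j-1})-G_j$ and $\mu_j\le4\Lambda_{j-1}$. Therefore
$$\gamma_j^2-\gamma_{j-1}^2+\|G_j-G_{j-1}\|^2=2\langle G_j-G_{j-1},G_j\rangle\le8d_{j-1}\|G_j-G_{j-1}\|.$$
It follows that $\gamma_j^2\le\gamma_{j-1}^2+16d_{j-1}^2$. Hence $\gamma_j^2\le S_j:=16\sum_{i<j}d_i^2$.

*Accuracy of a rung.* Problem (1) is $\Lambda_j$-strongly convex, so its exact solution is within $\nu_j/\Lambda_j$ of $p_j$. Its condition number is at most $2\cdot4^{J-1-j}$, so each run of the solver at least halves the distance to that solution. Thus
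$$d_j\le2^{-j-5}\Lambda_j\|u_{j-1}-p_j\|+2\nu_j.$$
Here $\Lambda_j\|u_{j-1}-p_j\|$ is at most $\Delta$ for $j=0$, and at most $\frac43\gamma_j$ for $j\ge1$. Consequently,
$$S_1\le\frac{\Delta^2}{32}+128\nu_0^2,\qquad S_{j+1}\le(1+4^{-j-2})S_j+128\nu_j^2.$$
This gives $S_J\le\exp(1/48)\big(\Delta^2/32+128\sum_{j<J}\nu_j^2\big)$.

*The final step.* Drop the subscript $J-1$. Since $\beta+\lambda\le2\Lambda$, the map $I-\nabla\Psi/\Lambda$ is nonexpansive. Comparing $y$ with $p=\Pi(p+(G-\nabla\Psi(p))/\Lambda)$ gives
$$\Lambda\|y-p\|\le\gamma+d+\nu_J.\tag{2}$$
The same nonexpansiveness shows that $e=\nabla\Psi(y)+\mathsf n$ satisfies
$$\|e\|\le\Lambda\|u-y\|+\nu_J\le\gamma+2d+2\nu_J.\tag{3}$$
By Cauchy–Schwarz and $\gamma^2+16d^2\le S_J$,
$$\|e\|^2\le\frac{41}{32}(S_J+128\nu_J^2)\le\frac43\Big(\frac{\Delta^2}{32}+128\sum_{j\le J}\nu_j^2\Big).$$
Strong convexity gives $\lambda\|y-p_0\|\le\|e\|$, so $\Delta^2\le2\lambda^2\|y-x\|^2+2\|e\|^2$. Substituting and rearranging proves the lemma. ∎

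**Proof of Lemma 3.** The state at the start of round $t$ is determined by $\mathcal H_{t-1}$ and one bit, namely whether an attempt succeeded in round $t-1$.

Step 3 never directly follows an attempt. So the event that it occurs in round $t$, and the state on that event, are $\mathcal H_{t-1}$-measurable. This proves freshness.

If the bit is one, round $t$ is discarded. Let $c_t$ be the point $p_j$ associated with round $t$ when the bit is set to zero, or $w_0$ if there is none. Then $c_t$ is $\mathcal H_{t-1}$-measurable, hence independent of $f_t$. Put $X_t=\|\nabla f_t(c_t)-\nabla F(c_t)\|^2$.

Whenever a rung or final step is completed in round $t$, its $\nu_j^2$ equals $X_t$. There are at most $m$ such rounds, so the total is at most
$$ms^2+\sum_{t=1}^T(X_t-s^2)_+.$$
Taking expectations finishes the proof. ∎

## Appendix B: Proofs of the upper bounds

**Proof of Theorem 4.** Suppose that the attempt in phase $r$ succeeds in round $t$. Apply Lemma 2 with $f_t$ in place of $F$, so that every $\nu_j$ vanishes. The triangle inequality then gives
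$$\epsilon_r\le2\sup_{w\in\mathcal W}\|\nabla f_t(w)-\nabla F(w)\|^2.$$
Summing the right side over all $T$ rounds shows that $\mathbb E\sum_r\epsilon_r\le2T\zeta^2$. Theorem 1 bounds the error by $2\lambda D^2/R^2+3T\zeta^2/(2\lambda)$. Substitute $\lambda$ and use $4^{1-J}=O(K^{-2})$. ∎

**Proof of Theorem 5.** Lemmas 2 and 3 give $\mathbb E\sum_r\epsilon_r\le374ms^2$. The variance is at most $2s^2$. Theorem 1 therefore bounds the error by $2\lambda D^2/R^2+188ms^2/\lambda$. Substitute $\lambda$ and use $R\ge m/(4J+4)$.

The tail scale under (V) is immediate. For Lipschitz examples, Hoeffding's inequality in Hilbert space [17, Theorem 3.5] gives $\Pr(\nu(w)^2\ge u)\le2\exp(-Bu/(8\rho^2))$. Integrating over $u\ge s^2$ gives
$$\mathbb E(\nu(w)^2-s^2)_+\le\frac{16\rho^2}{e^2B}\cdot\frac mT\le\frac{s^2m}T.\qquad∎$$

**Proof of Proposition 8.** The first $m$ stalled batches are i.i.d., and we use only these. Let $N=\lfloor m/2\rfloor$ and $\lambda=\zeta\sqrt m/D$. As in [9], we track the envelope
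$$\mathsf M_f(x)=\min_{w\in\mathcal W}\Big\{f(w)+\frac\lambda2\|w-x\|^2\Big\}.$$
Start at $x_1=w_0$, and let $x_{i+1}$ attain $\mathsf M_{f_i}(x_i)$. Strong convexity gives
$$\mathsf M_{f_i}(x_i)\le f_i(w^*)+\tfrac\lambda2\big(\|x_i-w^*\|^2-\|x_{i+1}-w^*\|^2\big).$$
For fixed $x$, linearizing $f$ at the point attaining $\mathsf M_F(x)$ gives $\mathbb E\mathsf M_f(x)\ge\mathsf M_F(x)-\zeta^2/(2\lambda)$. So the mean $\bar x$ of $x_1,\dots,x_N$ satisfies $\mathbb E\mathsf M_F(\bar x)\le F(w^*)+O(\zeta D/\sqrt m)$.

Now run the ladder at $\bar x$ on the next $N$ batches, with exact solves and $J=N-1$. The assumption on $m$ ensures that $\Lambda_{J-1}\ge\beta$. In the notation of Appendix A, we have $d_j\le\nu_j$ and $\Psi(p_0)=\mathsf M_F(\bar x)$. For $1\le j<J$, optimality of $p_j$ gives
$$\Psi(p_j)\le\Psi(p_{j-1})+2\nu_{j-1}^2/\Lambda_{j-1}.$$
By (2) and (3),
$$\Psi(y)-\Psi(p_{J-1})\le\|e\|\,\|y-p_{J-1}\|=O\Big(\sum_j\nu_j^2\Big)\Big/\Lambda_{J-1}.$$
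Since $\mathbb E\nu_j^2\le\zeta^2$, summing yields $\mathbb EF(y)\le\mathbb E\mathsf M_F(\bar x)+O(\zeta^2/\lambda)$. ∎

## Appendix C: Proofs of the lower bounds

Notation introduced here is local to this appendix. For a convex function $h$, define
$$\operatorname{env}h(z)=\min_p\Big\{h(p)+\frac{\beta_0}2\|p-z\|^2\Big\}.$$
This function is convex and $\beta_0$-smooth. Its gradient is $\beta_0(z-p)$, where the minimizer $p$ is called the *prox point*.

**Lemma 9.** *Let $h,h'$ be convex, with prox points $p,p'$ at $z$.*

*(a) If $h\le h'$ and $h(p)=h'(p)$, then their envelopes have the same value and gradient at $z$.*

*(b) If $(h'-h)(p)-(h'-h)(p')\le\ell\|p-p'\|+\epsilon$, then the squared distance between the envelope gradients at $z$ is at most $\ell^2+2\beta_0\epsilon$.*

*Proof.* In (a), $p$ solves both minimizations. For (b), adding the two strong convexity inequalities gives $\beta_0\|p-p'\|^2\le\ell\|p-p'\|+\epsilon$. Multiply by $\beta_0$ and apply Young's inequality. ∎

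### C.1 Gates and locks

Assume $m\le T/8$. Fix positive integers $n,L,Q$, and put $M=\sqrt L$. A *lock* is a family of convex functions $\omega^q(v,y)$ on $\mathbb R\times\mathcal Y$, indexed by labels $q\in[Q]$, with two properties:

- **(P1)** $\omega^q(0,0)=-\tau<0$, and $\omega^q$ is $1$-Lipschitz in $v$ and $2M$-Lipschitz in $y$.
- **(P2)** Some $y^*$ of norm $4n$ satisfies $\omega^q(v,y^*)\le v-4n$ for all $q$ and all $v\ge0$.

The constants $\tau$ and $\beta_0\ge8$ will depend only on $n$ and $L$. We then choose $\delta\in(0,1/4)$ small, $Q$ large if needed, and the dimension $d$ large, in that order.

**The losses.** Let $z=(v_1,\dots,v_n,y^1,\dots,y^n)\in\mathcal Z=\mathbb R^n\times\mathcal Y^n$, and fix $v_0=1$. Suppressing the label, define
$$\omega_b=\omega^q(v_{b-1},y^b),\qquad W_b=\big(\omega_b+(v_b-\delta)_+\big)_+,\qquad\theta_b=2n-b.$$
The *gates* $g_b$ and the two losses are
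$$g_b=\theta_b+\max\{-v_b,\ \delta+\omega_b-W_b\},\qquad h_0=\sum_bW_b,\qquad h_1=h_0+\max\{0,g_1,\dots,g_n\}.$$
When $\omega_b\ge0$ and $|v_b|\le\delta$, the gate $g_b$ equals the constant $\theta_b+\delta$. This is how a closed lock hides $v_b$.

Both losses are nonnegative. They are convex because each $h_0-W_b$ is convex. Since $\omega_b-W_b\le\min\{0,\delta-v_b\}$, we have
$$\Gamma\le h_1-h_0\le\Gamma+2\delta,\qquad\text{where }\Gamma=\max_b(\theta_b-v_b)_+\text{ is 1-Lipschitz}.\tag{4}$$
By (P2), both losses vanish at the point $z^*$ with $v_b=2n$ and $y^b=y^*$ for all $b$. Its norm is at most $D_0=5n^{3/2}$.

Let $U:\mathcal Z\to\mathbb R^d$ be a uniformly random isometry. Let $\mathcal W$ be the ball of radius $D_0$ about $w_0=0$. Each batch has a uniform label. Independently, it is *slow* with probability $4m/T$ and *fast* otherwise. Its loss is $\operatorname{env}h_0(U^\top w)$ if slow and $\operatorname{env}h_1(U^\top w)$ if fast.

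Then $\min F=0$. Also $h_1\ge n-v_n$, so $\operatorname{env}h_1\ge n-v_n-1/(2\beta_0)$. A batch is fast with probability at least $1/2$, so
$$F(w)\ge n/4\quad\text{whenever }|v_n(U^\top w)|\le\delta.\tag{5}$$

**The schedule.** Stall on the first $m$ slow batches, giving each $K$ queries. Also stall whenever every remaining round is needed to reach $m$ stalls. All other rounds get one query. Call the sequence of batch types *good* if it has at least $m$ slow batches. In that case every stall is slow. By Chebyshev's inequality, this has probability at least $5/9$.

**The ideal run.** Fix a good sequence. For each lock construction we will specify, for every query $j$:

- a nondecreasing *frontier* $a\le n$;
- a subspace $E\subseteq\mathcal Y$, nondecreasing while $a$ is fixed;
- a convex minorant $\tilde\omega\le\omega_a$ that depends only on $v_{a-1}$ and the projection of $y^a$ onto $E$.

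These depend only on the types and on the labels up to the current round. Let $V_j$ be spanned by the coordinates $v_b,y^b$ for $b<a$, together with $E$ in block $a$. Put $V_0=\{0\}$. Define
$$\tilde h_0=\sum_{b<a}W_b+\tilde\omega_+,\qquad\tilde h_1=\tilde h_0+\max\big\{0,\ g_1,\dots,g_{a-1},\ \theta_a+\delta+\min(\tilde\omega,0)\big\}.$$
These are convex minorants of $h_0$ and $h_1$ that depend only on the projection onto $V_j$.

The *ideal run* answers query $w_j$ using $\tilde h_0$ or $\tilde h_1$ in place of $h_0$ or $h_1$. Let $p_j$ be the prox point of that minorant at $z_j=U^\top w_j$. Call the query *typical* if $\operatorname{dist}(z_j,V_{j-1})\le\delta$.

**Lemma 10.** *Suppose that for each good sequence, with probability at least $0.95$, every typical query of the ideal run satisfies the following at $p_j$:*

- *(C1) $(\omega_a)_+=\tilde\omega_+$.*
- *(C2) If the batch is fast and $v_{a-1}>1/2$, then $\tilde\omega\ge0$.*

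*Suppose also that the losses satisfy (U), or (V), with parameter $\zeta_0$. Then the corresponding minimax value is at least*
$$\frac18\min\Big\{\frac{\beta D^2}{25\beta_0n^2},\ \frac{\zeta D}{5\zeta_0\sqrt n}\Big\}.$$

*Proof.* In the ideal run, $w_j$ depends on $U$ only through its restriction to $V_{j-1}$. Given this restriction, the types, the labels and the seed, the rest of $U$ is a uniform isometry into $(UV_{j-1})^\perp$. Therefore
$$\mathbb E\operatorname{dist}(z_j,V_{j-1})^2\le\frac{D_0^2\dim\mathcal Z}{d-\dim\mathcal Z}.$$
Regard the output as one more query. For large $d$, all queries are typical with probability at least $0.95$.

Consider a typical query satisfying (C1) and (C2). Since $p_j-z_j\in V_j$, the point $p_j$ is within $\delta$ of $V_j$. At this point $|v_b|\le\delta$ for $b\ge a$. By (P1), also $\omega_b\le0$ for $b>a$. Together with (C1), this gives $h_0(p_j)=\tilde h_0(p_j)$.

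Moreover, $g_b\le\theta_a+\delta$ for all $b\ge a$. Suppose the batch is fast. If $\tilde\omega\ge0$, the last term in the maximum defining $\tilde h_1$ equals $\theta_a+\delta$. Otherwise (C2) gives $v_{a-1}\le1/2$, so $a\ge2$ and $g_{a-1}\ge\theta_a+1/2$. In both cases $h_1(p_j)=\tilde h_1(p_j)$.

By Lemma 9(a) and induction, the real and ideal runs coincide, with a typical output, on an event of probability at least $\frac59\cdot0.9=\frac12$. Every $V_j$ is orthogonal to the coordinate $v_n$. So (5) gives expected error at least $n/8$, and this also holds for some fixed $U$.

Finally, replace each loss $f$ by $w\mapsto\kappa f(D_0w/D)$, where
$$\kappa=\min\Big\{\frac{\beta D^2}{\beta_0D_0^2},\ \frac{\zeta D}{\zeta_0D_0}\Big\}.$$
The new instance has parameters $\beta,\zeta,D$ and error at least $\kappa n/8$. ∎

### C.2 Proof of Theorem 6

First let $m\le T/8$. Take $Q=1$, $L=\lceil T/m\rceil$, $n=2m+1$ and $\beta_0=8L^2$. On $\mathcal Y=\mathbb R^L$, define
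$$\omega(v,y)=\max_{1\le i\le L}\Big\{v-My_i-\frac i{4L}\Big\}.$$
Properties (P1) and (P2) hold with $\tau=1/(4L)$ and $y_i^*=4n/M$.

*Noise.* By (4) and Lemma 9(b), slow and fast gradients are everywhere within $\sqrt{1+4\beta_0\delta}\le\sqrt2$ of each other. Hence (U) holds with $\zeta_0^2=8m/T$.

*Information revealed.* Advance the frontier after each stall, or after $L$ rounds at the same frontier. There are at most $m+T/L\le2m$ advances, so $a\le n$.

During a stall, take $E=\mathcal Y$ and $\tilde\omega=\omega_a$. Condition (C1) is trivial, and (C2) is vacuous because the batch is slow.

Suppose instead that the $i$-th round at the current frontier is not a stall. Let $E$ be spanned by the first $i$ coordinates, and let $\tilde\omega$ keep the first $i$ pieces. For a typical query, the prox point has $|y_l^a|\le\delta$ for $l>i$, and $|y_i^a|\le\delta+M/\beta_0$. Since $M^2/\beta_0=1/(8L)$, piece $i$ dominates all later pieces for small $\delta$. It is also at least $v_{a-1}-1/2$. This proves (C1) and (C2).

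Since $nL\le6T$, Lemma 10 gives
$$\mathfrak M_U\ge c\min\Big\{\frac{\beta D^2}{T^2},\ \frac{\zeta D\sqrt T}m\Big\}.\tag{6}$$

*Combining the bounds.* We use two classical lower bounds for randomized algorithms on a ball [16, 22]. Minimizing a $\beta$-smooth convex function with $N$ exact first-order queries has worst-case error $\Omega(\beta D^2/N^2)$ in high dimension. Learning from $T$ linear losses with slopes $\pm\zeta$ has worst-case error $\Omega(\zeta D/\sqrt T)$.

The first applies with $N=T+mK$. The second also implies (6) when $m>T/8$. For nonnegative numbers,
$$\min\{x+x',\,u+u'\}\le x'+\min\{x,u\}+\min\{x,u'\}.$$
So these two bounds and (6) together give the lower bound of Theorem 6.

For the upper bound, accelerated SGD with one query per batch has error $O(\beta D^2/T^2+\zeta D/\sqrt T)$ under (V) [13, §4.2], regardless of the schedule. This suffices when $K<128$. Otherwise, use the better of this method and Theorem 4. ∎

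### C.3 Proof of Theorem 7

This lock takes $L$ rounds to open, however long the stalls are. Clearing one level with a batch displaces the next level in a direction which that batch does not penalize, but a fresh batch does.

Set
$$n=\lceil T/L\rceil,\qquad\eta=\frac1{3\sqrt{nL}},\qquad\varrho=\frac{\eta^2}{2L},\qquad\tau=\frac{\varrho^L}{4L},\qquad\beta_0=\frac{8L}\tau.$$
Let $H_1=\mathbb R$ and $H_k=\mathbb R\oplus H_{k-1}^Q$. Write $x\in H_k$ as $(x[0],x[1],\dots,x[Q])$, where $x[0]$ is the scalar coordinate. For $k\ge2$, define the seminorms
$$\|x\|_\circ^2=\sum_{r\in[Q]}\|x[r]\|^2,\qquad\|x\|_{-q}^2=\sum_{r\in[Q]\setminus\{q\}}\|x[r]\|^2.$$
For $y=(y_1,\dots,y_{L+1})\in\mathcal Y=H_1\oplus\dots\oplus H_{L+1}$, put $S_{k,q}y=y_k-\eta\,y_{k+1}[q]\in H_k$. The lock is $\omega^q=\max_{k\le L}\phi_k^q-\tau$, where
$$\phi_1^q=v-M\,S_{1,q}y,\qquad\phi_k^q=\eta\|S_{k,q}y\|_{-q}-M\,(S_{k,q}y)[0]\quad(2\le k\le L).$$
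Property (P1) holds because $(1+\eta)(\eta+M)\le2M$. For (P2), take $y_k^*[0]=4n/M$ for $k\le L$, and all other coordinates zero.

*Noise.* Define a reference lock, without labels, from the levels
$$\phi_1^\circ=v-My_1,\qquad\phi_k^\circ=\eta\|y_k\|_\circ-My_k[0].$$
Let $h_0^\circ$ be its slow loss. Let $P_q$ project onto all blocks $y_k[q]$, in one lock or in all of $\mathcal Z$. Projections with different labels are orthogonal. We have
$$|\phi_k^q-\phi_k^\circ|\le3\eta M\|P_qy\|=\|P_qy\|/\sqrt n.\tag{7}$$
Summing over the $n$ locks gives $|h_0(z)-h_0^\circ(z)|\le\|P_qz\|$.

Fix $z$ with $\|z\|\le D_0$, and let $p$ be the prox point of $h_0^\circ$ at $z$. The prox map is nonexpansive and fixes $z^*$, so $\|p\|\le3D_0$. By (4) and (7), Lemma 9(b) applies to $h=h_0^\circ$ and either loss $h'\in\{h_0,h_1\}$, with $\ell=2$ and $\epsilon=2\|P_qp\|+2\delta$. Averaging over $q$ bounds the gradient variance by
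$$4+4\beta_0\big(3D_0/\sqrt Q+\delta\big)\le5.$$
So (V) holds with $\zeta_0^2=5$.

*Information revealed.* Advance the frontier every $L$ rounds. Consider the $k$-th round at a frontier. Let $q_1,\dots,q_k$ be the labels seen at this frontier, and write $q=q_k$. Take
$$E=E_k=\sum_{i\le l\le k}\operatorname{range}(S_{i,q_l}^\top),\qquad\tilde\omega=\max_{i\le k}\phi_i^q-\tau,$$
with $E_0=\{0\}$. This minorant depends on $y$ only through its projection onto $E_k$.

*Condition (C1).* For $y\in E_k$, the component $y_{k+1}$ is supported on block $q$, and all later components vanish. So $\phi_i^q(y)=0$ for $i>k$. For a typical query, the lock variable of the prox point is within $\delta$ of $E_k$. The omitted levels are therefore at most $2M\delta\le\tau$, which proves (C1).

*Condition (C2).* The first query $z_j$ of a round is independent of that round's label. Hence $\mathbb E\|P_qz_j\|^2\le D_0^2/Q$. For large $Q$, with probability at least $0.95$, all first queries satisfy $\|P_qz_j\|\le\delta$. Work on this event.

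A fast batch gets only its first query. Suppose that this query is typical. Let $y$ be its variable in lock $a$, and let $\bar y$ be the projection of $y$ onto $E_{k-1}$, so that $\|y-\bar y\|\le\delta$. Let $(v',y')$ be the value of $(v_{a-1},y^a)$ at the prox point. Then $\|y'-y\|\le2M/\beta_0$. By (7) and Lipschitz continuity,
$$|\phi_i^q(v',y')-\phi_i^\circ(v',\bar y)|\le4M^2/\beta_0+(1+2M)\delta\le\tau.\tag{8}$$

Write $\bar y=\sum_{i<k}\sum_rS_{i,r}^\top x_{i,r}$, where $r$ ranges over at most $L$ distinct labels. Put $\bar x_i=\sum_rx_{i,r}$ and $b_i=2M\|\bar x_i\|$, with $\bar x_k=0$. Then $\bar y_1=\bar x_1$, and
$$\bar y_i=\bar x_i-\eta\,\big(0,(x_{i-1,r})_r\big)\qquad(2\le i\le k).$$
Cauchy–Schwarz gives $\|\bar y_i\|_\circ\ge\eta\|\bar x_{i-1}\|/M-\|\bar x_i\|$. Consequently, at $(v',\bar y)$,
$$\phi_1^\circ\ge v'-b_1,\qquad\phi_i^\circ\ge\varrho\,b_{i-1}-b_i\quad(2\le i\le k).$$
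Since $b_k=0$, these inequalities telescope to
$$\sum_{i\le k}\varrho^{1-i}\phi_i^\circ\ge v'.$$
If $v'>1/2$, some $i\le k$ therefore has $\phi_i^\circ\ge\varrho^L/(2L)=2\tau$. By (8), $\tilde\omega\ge0$. This proves (C2).

Finally, $nL\le2T$ and $\varrho^{-1}=18nL^2\le(6T)^2$. Hence $\beta_0n^2\le128T^2(6T)^{2L}$ and $\zeta_0\sqrt n\le\sqrt{10T/L}$. Lemma 10 gives the theorem. ∎
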